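\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pto}{\stackrel{\P}{\rightarrow}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hF}{\widehat{F}_n}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\hv}{\widehat{v}}

\begin{document}

\title{Bootstrapping the norm of the mean of high-dimensional data:\\ necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly when Efron's bootstrap is consistent for the statistic $V_n=n\|\overline X_n\|^2$. The observations form an arbitrary rowwise i.i.d.\ array in $\R^{d_n}$ or $l^2$, with no assumption on moments, covariance or dimension. Apart from a trivial case, consistency in probability is equivalent to three conditions on truncated moments. It is also equivalent to consistency of the weighted $\chi^2$-approximation with estimated eigenvalues. Up to centring, the conditions say that the diagonal of the Gram matrix of the residuals is negligible in Frobenius norm. They yield exact thresholds for the dimension, also for data with infinite variance. In addition we prove an almost sure version, which contains a recent theorem of Ferger.
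\end{abstract}

\section{Introduction}
When the dimension of the observations is large, tests for the mean are often based on
$$V_n:=n\|\overline X_n\|^2,$$
since this statistic, unlike Hotelling's, involves no inverse covariance matrix. The approach was developed by Bai and Saranadasa \cite{Bai} and Chen and Qin \cite{ChenQin}, among others. The null distribution of $V_n$ is unknown, and resampling is a natural way to obtain critical values. Ferger \cite{Ferger} proves that Efron's bootstrap is almost surely consistent if the data are the first $d_n\to\infty$ coordinates of i.i.d.\ centred elements of $l^2$ with finite second moment. In that model the normalized sums converge weakly in $l^2$. Data with identity covariance matrix, for example, are not covered.

For triangular arrays, sufficient conditions for various Gaussian and bootstrap approximations are given by Xu, Zhang and Wu \cite{Xu}, Pouzo \cite{Pouzo}, Fang and Koike \cite{FK} and Giessing and Fan \cite{GF}; see Chakraborty and Das \cite{CD} for $U$-statistics. These results use moments of order greater than two. For identity covariance and coordinates with bounded fourth moments, \cite[Section 4.1]{FK} shows that Efron's bootstrap is consistent if $d_n=o(n^{3/4})$, and that $d_n=o(n)$ suffices for sub-Gaussian data. Recently Naumov et al.\ \cite{NSSU} obtained sharp bounds for the Gaussian approximation in terms of $\E\|X\|^4/(n\tr\Gamma^2)$, where $\Gamma$ is the covariance operator. The converse results in \cite[Proposition 3.1]{FK} and \cite[Proposition 3.2]{NSSU} concern Gaussian scale mixtures. They show that a rate cannot be improved for all laws at once, but they do not decide whether the bootstrap works for a given array.

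On the real line this question is settled. Gin\'e and Zinn \cite{GZ89} and Hall \cite{Hall} treat a fixed law. For arrays, Mammen \cite{Mammen} shows that the bootstrap of a linear statistic works if and only if the normal approximation with estimated variance works; see also del Barrio et al.\ \cite{dB}. For a fixed law in infinite dimensions, Gin\'e and Zinn \cite{GZ90} prove that the bootstrap central limit theorem in probability is equivalent to the ordinary one. In growing dimension the sums need not converge at all, and Giessing and Fan \cite{GF} ask for necessary conditions in this setting.

We answer this question for the Euclidean norm. Consider any rowwise i.i.d.\ array, leaving aside the trivial case in which the whole sample vanishes with high probability. We show that the bootstrap is consistent in probability for $V_n$ if and only if there are $b_n>0$ such that $Y_n:=b_n^{-1}X_{n1}1_{\{\|X_{n1}\|\le b_n\}}$ satisfies
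$$n\E\min\{\|X_{n1}\|^4/b_n^4,1\}\to0,\qquad \liminf_{n\to\infty} n\|\E[Y_n\otimes Y_n]\|_2>0,\qquad n\|\E Y_n\|\to0,$$
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. No moments, normalization or limit law are presupposed. The same conditions characterize the consistency of the Gaussian approximation with estimated covariance, so Mammen's equivalence holds for $V_n$ in every dimension.

Sections 2 and 3 provide the tools for finite fourth moments. They use known methods, and we include short proofs because we need bounds with no restriction on the spectrum. Section 4 removes the moment assumption, and Proposition \ref{gram} expresses our conditions through an observable ratio. The main result is Theorem \ref{main} in Section 5. Its necessity part builds on two earlier observations: large summands make the bootstrap distribution random \cite{GZ89,Mammen}, and random weights inflate the variance of the squared norm \cite{FK}. We show that these two effects and a wrong centring are the only obstructions, and that they can never cancel each other. Corollaries \ref{dimension} and \ref{student} give exact thresholds for the dimension, and Proposition \ref{level} gives asymptotic level-$\alpha$ tests. Finally, Theorem \ref{as} extends the almost sure statement of \cite{Ferger}. The conditions of that theorem are only shown to be sufficient.

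\section{The case of finite fourth moments}
We regard $\R^d$ as a subspace of $l^2$. For $x\in l^2$ let $x\otimes x$ be the operator $u\mapsto\langle x,u\rangle x$. The Hilbert--Schmidt product of $x\otimes x$ and $y\otimes y$ is $\langle x,y\rangle^2$. If $A$ is a positive trace class operator with eigenvalues $\lambda_k$, then $F_A$ denotes the distribution function of
$$\|N(0,A)\|^2\stackrel{\mathcal D}{=}\sum_k\lambda_kg_k^2,$$
where the $g_k$ are i.i.d.\ standard normal. We write $\|\cdot\|_\infty$ for the supremum norm, $\E[\eta;E]$ for $\E[\eta1_E]$, and $C$ for absolute constants that may change from line to line.

Let $\xi_1,\dots,\xi_n$ be independent centred random variables in $l^2$ with finite fourth moments. Put
$$S:=\sum_{i}\xi_i,\qquad A:=\sum_i\E[\xi_i\otimes\xi_i],\qquad\kappa:=\sum_i\E\|\xi_i\|^4,\qquad h_{ij}:=\langle\xi_i,\xi_j\rangle.$$
We use this notation whenever variables $\xi_i$ have been specified. Note that $\langle Ax,x\rangle\le\|A\|_2\|x\|^2$. Conditioning on $\xi_i$ gives
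\begin{equation}\label{h}
\sum_{i\ne j}\E h_{ij}^2\le\sum_i\E\langle A\xi_i,\xi_i\rangle=\|A\|_2^2,\qquad
\sum_{i,j,k\text{ distinct}}\E[h_{ij}^2h_{ik}^2]\le\sum_i\E\langle A\xi_i,\xi_i\rangle^2.
\end{equation}
In the i.i.d.\ case the first sum equals $(1-1/n)\|A\|_2^2$.

\begin{lemma}\label{moments}
We have $\E\|S\|^2=\tr A$ and
\begin{align}
\Var\|S\|^2&=2\sum_{i\ne j}\E h_{ij}^2+\sum_i\Var\|\xi_i\|^2,\label{var}\\
\E(\|S\|^2-\tr A)^4&\le C\Big(\|A\|_2^4+\kappa^2+\sum_i\E\|\xi_i\|^8\Big).\label{four}
\end{align}
\end{lemma}

\begin{proof}
Write $\|S\|^2-\tr A=D+2U$ with $D:=\sum_i(\|\xi_i\|^2-\E\|\xi_i\|^2)$ and $U:=\sum_{i<j}h_{ij}$. All summands are centred and pairwise uncorrelated, which gives the mean and the variance. By independence,
\begin{equation}\label{D}
\E D^4\le C\Big(\kappa^2+\sum_i\E\|\xi_i\|^8\Big).
\end{equation}
In the expansion of $\E U^4$ a term vanishes if some index occurs exactly once. The remaining products have one of the forms
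$$h_{ij}^4,\qquad h_{ij}^2h_{ik}^2,\qquad h_{ij}^2h_{kl}^2,\qquad h_{ij}^2h_{ik}h_{jk},\qquad h_{ij}h_{jk}h_{kl}h_{li}$$
with distinct indices. By (\ref{h}), the first three forms contribute at most constant multiples of $\kappa^2$, $\|A\|_2^2\kappa$ and $\|A\|_2^4$. The inequality $2|xy|\le x^2+y^2$ reduces the fourth form to the second and the fifth to the third.
\end{proof}

\begin{lemma}\label{gauss}
Let $A\ne0$ and $B$ be positive trace class operators. Then for all $x\in\R$ and $\tau>0$,
\begin{align}
F_A(x+\tau)-F_A(x)&\le C(\tau/\|A\|_2)^{1/2},\label{anti}\\
\|F_A-F_B\|_\infty&\le C\Big(\frac{\|A-B\|_2+|\tr A-\tr B|}{\|A\|_2}\Big)^{1/3}.\label{comp}
\end{align}
\end{lemma}

\begin{proof}
The characteristic function $\varphi$ of $F_A$ satisfies
$$|\varphi(t)|=\prod_k(1+4t^2\lambda_k^2)^{-1/4}\le(2|t|\,\|A\|_2)^{-1/2}.$$
By Esseen's concentration inequality \cite[Chapter 1]{Petrov}, an interval of length $\tau$ has probability at most $C\tau\int_{|t|\le1/\tau}|\varphi(t)|\,dt$. This gives (\ref{anti}). Consequently, any random variables $T,T'$ with distribution functions $F,F'$ satisfy
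\begin{equation}\label{slutsky}
\|F-F_A\|_\infty\le\|F'-F_A\|_\infty+\inf_{\tau>0}\Big\{\frac{\E|T-T'|}{\tau}+C\Big(\frac{\tau}{\|A\|_2}\Big)^{1/2}\Big\}.
\end{equation}
The infimum is at most $C(\E|T-T'|/\|A\|_2)^{1/3}$.

If $(u_k)$ is the standard basis of $l^2$, then
$$Q_A:=\Big\|\sum_kg_kA^{1/2}u_k\Big\|^2=\tr A+\sum_{k,l}\langle Au_k,u_l\rangle(g_kg_l-\delta_{kl})$$
has distribution function $F_A$. Define $Q_B$ with the same $g_k$. Then $\E|Q_A-Q_B|\le|\tr A-\tr B|+\sqrt2\|A-B\|_2$, and (\ref{comp}) follows from (\ref{slutsky}).
\end{proof}

The next bound is obtained by Lindeberg's replacement method, which was applied to $\|S\|^2$ in \cite{Xu}. Much better exponents are available under spectral conditions \cite{FK,NSSU}, but any positive exponent is enough for us.

\begin{proposition}\label{BE}
If $A\neq0$, then $\sup_{x}|\P(\|S\|^2\le x)-F_A(x)|\le C(\kappa/\|A\|_2^2)^{1/14}$.
\end{proposition}

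\begin{proof}
We may assume $\|A\|_2=1$ and $\kappa\le1$. Let $G_1,\dots,G_n$ be centred Gaussian variables with the covariances of $\xi_1,\dots,\xi_n$, all $2n$ variables being independent. Then $\E\|G_i\|^4\le3\E\|\xi_i\|^4$. For $x\in\R$ and $0<\tau\le1$ choose a smooth $f$ with $1_{(-\infty,x]}\le f\le1_{(-\infty,x+\tau]}$ and $|f''|,|f'''|\le C\tau^{-3}$.

Put $U_i:=\sum_{j<i}\xi_j+\sum_{j>i}G_j$. Let $\zeta_i$ be either $\xi_i$ or $G_i$, and set $y_i:=\|U_i\|^2$, $a_i:=2\langle U_i,\zeta_i\rangle$ and $c_i:=\|\zeta_i\|^2$. Taylor expansion, first in $c_i$ and then in $a_i$, gives
$$\big|f(\|U_i+\zeta_i\|^2)-f(y_i)-f'(y_i)(a_i+c_i)-\tfrac12f''(y_i)a_i^2\big|\le C\tau^{-3}(|a_i|^3+|a_i|c_i+c_i^2).$$
The three subtracted terms have the same expectations for both choices of $\zeta_i$. For fixed $z\in l^2$,
$$\E\langle U_i,z\rangle^2\le\langle Az,z\rangle,\qquad \E\langle U_i,z\rangle^4\le3\langle Az,z\rangle^2+3\kappa\|z\|^4\le6\|z\|^4.$$
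Hence $\sum_i\E a_i^2\le4$ and $\sum_i\E[a_i^4+c_i^2]\le C\kappa$. By the Cauchy--Schwarz inequality the expected remainders sum to at most $C\tau^{-3}\sqrt\kappa$. Telescoping and (\ref{anti}) now bound the supremum by $C(\tau^{-3}\sqrt\kappa+\sqrt\tau)$. Take $\tau=\kappa^{1/7}$.
\end{proof}

\section{The bootstrap when fourth moments are finite}
For every $n\ge2$ let $X_{n1},\dots,X_{nn}$ be i.i.d.\ random variables in $l^2$. We usually omit the row index, and write $X$ for $X_{n1}$. The same convention applies to other arrays. With the residuals $W_i:=X_i-\overline X_n$ define
$$\hA:=\sum_iW_i\otimes W_i,\qquad\hk:=\sum_i\|W_i\|^4,\qquad R_n:=\frac{\hk}{\|\hA\|_2^2}=\frac{\sum_i\langle W_i,W_i\rangle^2}{\sum_{i,j}\langle W_i,W_j\rangle^2}\le1,$$
where $R_n:=1$ if $\hA=0$. Thus $\hA/n$ is the sample covariance operator.

Let $\P^*$ denote probability given the data. Under $\P^*$ let $W_1^*,\dots,W_n^*$ be drawn with replacement from $W_1,\dots,W_n$. Let $e_1,\dots,e_n$ be i.i.d.\ real multipliers, independent of the data, with a fixed law such that
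\begin{equation}\label{mult}
\E e_1=0,\qquad\E e_1^2=1,\qquad\Var(e_1^2)>0,\qquad\E e_1^8<\infty.
\end{equation}
Efron's bootstrap statistic and the multiplier statistic are
$$V_n^*:=\frac1n\Big\|\sum_iW_i^*\Big\|^2\qquad\text{and}\qquad V_n^\circ:=\frac1n\Big\|\sum_ie_iW_i\Big\|^2.$$
For standard normal multipliers, the law of $V_n^\circ$ is the weighted $\chi^2$-law whose weights are the eigenvalues of the sample covariance. Put
$$\Delta_n^*:=\sup_{x\in\R}|\P^*(V_n^*\le x)-\P(V_n\le x)|,$$
and define $\Delta_n^\circ$ in the same way. We say that \emph{the bootstrap works} if $\Delta_n^*\pto0$.

In the proofs, $F_n$ is the distribution function of $T_n:=nV_n=\|\sum_iX_i\|^2$, and $\hF$ is the $\P^*$-distribution function of either $nV_n^*$ or $nV_n^\circ$. We set $\theta:=2$ in the first case and $\theta:=\min\{2,\Var(e_1^2)\}$ in the second. Multiplying a row by a positive constant changes none of $\Delta_n^*,\Delta_n^\circ,R_n$. Adding a fixed vector to all variables of a row changes neither $\hF$ nor $R_n$.

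\begin{proposition}\label{path}
There is a constant $K$, which is absolute for Efron's bootstrap and otherwise depends only on the law of $e_1$, such that the following holds for every sample.
\begin{itemize}
\item[(i)] $\hF$ has mean $\tr\hA$, its variance $\hv$ satisfies
\begin{equation}\label{vhat}
\hv\ge(1-1/n)\big(2\|\hA\|_2^2-(2-\theta)\hk\big)\ge\tfrac\theta2\|\hA\|_2^2,
\end{equation}
and its fourth central moment is at most $K\hv^2$.
\item[(ii)] For every positive trace class operator $A\ne0$,
$$\|\hF-F_A\|_\infty\le KR_n^{1/14}+K\Big(\frac{\|\hA-A\|_2+|\tr\hA-\tr A|}{\|A\|_2}\Big)^{1/3}.$$
\end{itemize}
\end{proposition}

\begin{proof}
Apply Section 2 under $\P^*$ to the summands $W_i^*$ or $e_iW_i$. Their sum has covariance $\hA$. The sums of their fourth and eighth moments are constant multiples of $\hk\le\|\hA\|_2^2$ and $\sum_i\|W_i\|^8\le\hk^2$. By (\ref{var}), $\hv\ge2(1-1/n)\|\hA\|_2^2$ for Efron's bootstrap, while $\hv=2(\|\hA\|_2^2-\hk)+\Var(e_1^2)\hk$ for multipliers. This proves (\ref{vhat}), and (\ref{four}) completes (i). Part (ii) is trivial if $\hA=0$, and otherwise follows from Proposition \ref{BE} and (\ref{comp}).
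\end{proof}

For i.i.d.\ centred $\xi_i$ with arithmetic mean $\overline\xi$ put $B:=\sum_i\xi_i\otimes\xi_i$. We shall repeatedly use the elementary relations
\begin{gather}
\sum_i(\xi_i-\overline\xi)\otimes(\xi_i-\overline\xi)=B-n\,\overline\xi\otimes\overline\xi,\qquad\sum_i\|\xi_i-\overline\xi\|^4\le16\sum_i\|\xi_i\|^4,\label{alg}\\
\E\|B-A\|_2^2\le\kappa,\qquad\E(\tr B-\tr A)^2\le\kappa,\qquad\E[n\|\overline\xi\|^2]=\E\|\xi\|^2\le\sqrt{\kappa/n}.\label{est}
\end{gather}
The relations (\ref{alg}) hold for arbitrary vectors.

\begin{corollary}\label{fourth}
Suppose that $\E X=0$, $\Gamma_n:=\Cov[X]\ne0$ and $\E\|X\|^4=o(n\tr\Gamma_n^2)$. Then
$$R_n\pto0,\qquad\|\hF-F_{n\Gamma_n}\|_\infty\pto0,\qquad\|F_n-F_{n\Gamma_n}\|_\infty\to0.$$
In particular, the bootstrap works.
\end{corollary}

\begin{proof}
Take $\xi_i=X_i$ and rescale so that $A=n\Gamma_n$ has $\|A\|_2=1$. Then $\kappa\to0$. By (\ref{alg}) and (\ref{est}), the quantities $\hk$, $\|\hA-A\|_2$ and $\tr\hA-\tr A$ tend to zero in probability. Apply Propositions \ref{BE} and \ref{path}.
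\end{proof}

The same moment condition is used in \cite[Theorem 3.3]{Xu} for the consistency of the normalized sample covariance.

\section{The case of an arbitrary array}
From now on no moments are assumed. We say that the array satisfies \emph{condition} (C) if there are $b_n>0$ such that, with $Y:=b_n^{-1}X1_{\{\|X\|\le b_n\}}$,
\begin{itemize}
\item[(C1)] $n\E\min\{\|X\|^4/b_n^4,1\}\to0$,
\item[(C2)] $\liminf_{n\to\infty}n\|\E[Y\otimes Y]\|_2>0$,
\item[(C3)] $n\|\E Y\|\to0$.
\end{itemize}
Here (C3) takes the place of the null hypothesis $\E X=0$. After rescaling the rows we may assume $b_n=1$.

\begin{proposition}\label{suff}
Suppose that {\rm(C)} holds with $b_n=1$, and let $A_n:=n\Cov[Y]$. Then $\liminf_n\|A_n\|_2>0$ and
$$R_n\pto0,\qquad\|\hF-F_{A_n}\|_\infty\pto0,\qquad\|F_n-F_{A_n}\|_\infty\to0.$$
\end{proposition}

\begin{proof}
Put $\xi_i:=Y_i-\E Y$ and $a:=n\E Y\to0$. Then $\kappa\le16n\E\|Y\|^4\to0$ and $\|A_n-n\E[Y\otimes Y]\|_2=\|a\|^2/n\to0$. Hence $\liminf_n\|A_n\|_2>0$, and Corollary \ref{fourth} applies to the $\xi_i$. By (C1), with probability tending to one $X_i=\xi_i+\E Y$ for all $i$. Shift invariance gives the assertions on $R_n$ and $\hF$. On the same event $T_n=\|S+a\|^2$, and
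$$\E\big|\|S+a\|^2-\|S\|^2\big|\le\|a\|^2+2\|a\|\,\|A_n\|_2^{1/2}=o(\|A_n\|_2).$$
The last assertion now follows from (\ref{slutsky}).
\end{proof}

The converse statements need two lemmas. The first is a way of verifying (C).

\begin{lemma}\label{verify}
Suppose that for large $n$ we have $X=\xi+J$ with $\E\xi=0$ and $\|\xi\|\le1/2$, and that
$$n\E\|\xi\|^4\to0,\qquad\liminf_{n\to\infty} n\|\E[\xi\otimes\xi]\|_2>0,\qquad n\E\min\{\|J\|,1\}\to0.$$
Then {\rm(C)} holds with $b_n=1$.
\end{lemma}

\begin{proof}
If $\|X\|\le1$, then $\|Y-\xi\|=\|J\|\le3/2$. If $\|X\|>1$, then $\|Y-\xi\|\le1/2<\|J\|$. Hence $n\P(\|X\|>1)\to0$ and $n\E\|Y-\xi\|\le2n\E\min\{\|J\|,1\}\to0$. The maps $y\mapsto\|y\|^4$, $y\mapsto y\otimes y$ and $y\mapsto y$ are Lipschitz on the unit ball, so (C1)--(C3) follow.
\end{proof}

The second lemma turns information on the residuals into information on the law of $X$. We use that i.i.d.\ variables $\eta_i\ge0$ satisfy
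\begin{equation}\label{laplace}
\E\exp\Big(-\sum_{i=1}^m\eta_i\Big)\le\exp\Big(-\frac m2\,\E\min\{\eta_1,1\}\Big),
\end{equation}
because $1-e^{-u}\ge\min\{u,1\}/2$ for $u\ge0$.

\begin{lemma}\label{decomp}
Let $t>0$ and $\P(\hk\le t^4)\ge1/3$. Then $X_i=c+\xi_i+J_i$ with a nonrandom $c\in l^2$ and i.i.d.\ pairs $(\xi_i,J_i)$ such that
$$\E\xi=0,\qquad\|\xi\|\le2t,\qquad n\E\|\xi\|^4\le Ct^4,\qquad n\P(J\ne0)\le C.$$
\end{lemma}

\begin{proof}
By exchangeability, $\E[n\|W_1\|^4;\hk\le t^4]=\E[\hk;\hk\le t^4]\le t^4$. So with probability at least $1/6$ we have both $\hk\le t^4$ and $n\|W_1\|^4\le6t^4$. In that case
$$\sum_{i\ge2}\|X_i-X_1\|^4\le8\hk+8n\|W_1\|^4\le56t^4.$$
By Fubini's theorem there is $z\in l^2$ with $\P(\sum_{i\ge2}\|X_i-z\|^4\le56t^4)\ge1/6$. Now (\ref{laplace}) with $m=n-1$ gives $n\E\min\{\|X-z\|^4/t^4,1\}\le C$. It remains to put
$$J_i:=(X_i-z)1_{\{\|X_i-z\|>t\}},\qquad c:=z+\E[X-z;\|X-z\|\le t],\qquad\xi_i:=X_i-c-J_i.\qedhere$$
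\end{proof}

For $\mathbf x=(x_1,\dots,x_n)\in(l^2)^n$ define
$$p(\mathbf x):=\Big(\sum_i\|x_i-\overline x\|^4\Big)^{1/4},\qquad q(\mathbf x):=\Big\|\sum_i(x_i-\overline x)\otimes(x_i-\overline x)\Big\|_2^{1/2}.$$
Both are seminorms that vanish on constant samples. Indeed, $q(\mathbf x)$ is the Schatten $4$-norm of the operator $\R^n\to l^2$ with columns $x_i-\overline x$. For our sample, $p(\mathbf X)=\hk^{1/4}=R_n^{1/4}q(\mathbf X)$.

In the situation of Lemma \ref{decomp} let $N:=\#\{i:J_i\ne0\}$ and $M:=\max_i\|J_i\|$. Since $\E N\le C$, $\|\overline J\|\le NM/n$ and $q(\mathbf J)^2\le\sum_i\|J_i\|^2$, we have
\begin{equation}\label{NM}
N=O_\P(1),\qquad(1-N/n)M\le p(\mathbf J)\le p(\mathbf X)+p(\boldsymbol\xi),\qquad q(\mathbf J)\le\sqrt N\,M.
\end{equation}

\begin{proposition}\label{gram}
$R_n\pto0$ if and only if there are $c_n\in l^2$ such that the array $(X_{ni}-c_n)$ satisfies {\rm(C)}. If every $X_{n1}$ is symmetric, one can take $c_n=0$.
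\end{proposition}

\begin{proof}
The ``if'' part follows from Proposition \ref{suff} and shift invariance.

Let $R_n\pto0$. Then $\P(q(\mathbf X)>0)\to1$, so for large $n$ we may rescale the rows to make $1$ a median of $q(\mathbf X)$. Choose positive $t_n\to0$ with $\P(R_n\le t_n^4)\to1$. Then $\P(\hk\le t_n^4)\ge1/2-o(1)$, and Lemma \ref{decomp} gives $X_i=c_n+\xi_i+J_i$ with $\kappa\to0$. Put $s:=\|A\|_2^{1/2}$. By (\ref{alg}) and (\ref{est}), $p(\boldsymbol\xi)=o_\P(1)$ and $q(\boldsymbol\xi)=s+o_\P(1)$. From (\ref{NM}) we get
$$(1-N/n)M\le p(\boldsymbol\xi)+R_n^{1/4}\big(q(\boldsymbol\xi)+\sqrt N\,M\big).$$
Since $N/n+R_n^{1/4}\sqrt N\pto0$, it follows that $M=o_\P(1+s)$. Therefore $q(\mathbf X)=s+o_\P(1+s)$. The median of $q(\mathbf X)$ is $1$, so $s\to1$. Hence $\sum_i\|J_i\|\le NM\pto0$, and (\ref{laplace}) yields $n\E\min\{\|J\|,1\}\to0$. By Lemma \ref{verify}, $X-c_n$ satisfies (C) with $b_n=1$.

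If $X$ is symmetric, the same is true of $X+c_n$, which has the law of $-(X-c_n)$. By (C1) we then have $c_n\to0$ and $n\P(\|X\|>1/2)\to0$. So the truncations of $X+c_n$ and $X-c_n$ differ by $2c_n$ outside an event of probability $o(1/n)$. Comparing (C3) for the two arrays gives $nc_n\to0$. Now Lemma \ref{verify} applies to $X=\xi+(c_n+J)$.
\end{proof}

In dimension one, $R_n\pto0$ means that $\max_iW_i^2/\sum_iW_i^2\pto0$. Proposition \ref{gram} is thus a high-dimensional counterpart of O'Brien's criterion \cite{OBrien} on the ratio of maximum and sum.

\section{The bootstrap for an arbitrary array}
Closeness in Kolmogorov distance in general says nothing about moments. By Proposition \ref{path}(i), however, all bootstrap distributions have uniformly bounded kurtosis, and for such laws it does.

\begin{lemma}\label{stable}
Let $F,F'$ be distribution functions with means $m,m'$, standard deviations $s,s'$, and fourth central moments at most $Ks^4$ and $Ks'^4$. If $\delta:=\|F-F'\|_\infty<1/2$, then
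$$|m-m'|+|s-s'|\le C_K\sqrt\delta\,\max\{s,s'\},$$
where $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
If $s=s'=0$, both laws are the same point mass. Otherwise we may assume $m=0$ and $\max\{s,s'\}=1$. If $|m'|>4$, Chebyshev's inequality gives $|F(x)-F'(x)|\ge1/2$ at $x=2$ or $x=-2$. So $|m'|\le4$, and therefore $|F(x)-F'(x)|\le\min\{\delta,C_Kx^{-4}\}$. The first moments and the second moments of the two laws consequently differ by at most
$$\int(1+2|x|)\min\{\delta,C_Kx^{-4}\}\,dx\le C_K'\sqrt\delta.$$
Since $|s-s'|\le|s^2-s'^2|$ and $m'^2\le4|m'|$, the assertion follows.
\end{proof}

If $n\P(X\ne0)\to0$, the whole sample vanishes with probability tending to one, and the bootstrap works trivially. We exclude this by requiring
\begin{equation}\label{nontrivial}
\liminf_{n\to\infty}n\P(X_{n1}\ne0)>0.
\end{equation}
All our arguments apply along subsequences, so no generality is lost.

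\begin{theorem}\label{main}
For every $n$ let $X_{n1},\dots,X_{nn}$ be i.i.d.\ random variables in $l^2$, and assume (\ref{nontrivial}). Fix any multiplier law satisfying (\ref{mult}). Then the following statements are equivalent:
\begin{itemize}
\item[(a)] $\sup_{x\in\R}|\P^*(V_n^*\le x)-\P(V_n\le x)|\pto0$.
\item[(b)] $\sup_{x\in\R}|\P^*(V_n^\circ\le x)-\P(V_n\le x)|\pto0$.
\item[(c)] Condition {\rm(C)} holds.
\end{itemize}
Each of them implies $R_n\pto0$. For symmetric observations they are equivalent to $R_n\pto0$.
\end{theorem}

\begin{proof}
By Proposition \ref{suff}, (c) implies (a) and (b). Proposition \ref{gram} gives the relations between (c) and $R_n$. It remains to derive (C) from $\|\hF-F_n\|_\infty\pto0$. Throughout, $n$ is sufficiently large.

\medskip\noindent\emph{Step 1: a nonrandom centre and scale.}
Choose $\delta_n\to0$ such that $\Omega_n:=\{\|\hF-F_n\|_\infty\le\delta_n\}$ has probability tending to one. Fix $\omega_n\in\Omega_n$, and let $m_n$ and $s_n$ be the mean and the standard deviation of $\hF(\omega_n)$. Any two of the functions $\hF(\omega)$, $\omega\in\Omega_n$, are within distance $2\delta_n$. By Proposition \ref{path}(i) and Lemma \ref{stable},
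$$|\tr\hA-m_n|+|\hv^{1/2}-s_n|\le C_K\sqrt{2\delta_n}\,\max\{\hv^{1/2},s_n\}\qquad\text{on }\Omega_n.$$
In particular $\hv^{1/2}\le2s_n$ on $\Omega_n$.

Suppose that $s_n=0$ along a subsequence. Then $\hv=0$ on $\Omega_n$, so $\hA=0$ there by (\ref{vhat}). Thus on $\Omega_n$ all $X_i$ coincide and $\hF$ is the point mass at zero, which implies $\P(T_n=0)\ge1-\delta_n$. Hence $\P(X_1=\dots=X_n=0)\to1$ along the subsequence, contrary to (\ref{nontrivial}).

So $s_n>0$, and we rescale the rows to make $s_n=1$. Then
\begin{equation}\label{step1}
\tr\hA-m_n\pto0,\qquad\hv\pto1.
\end{equation}
The law of $T_n-m_n$ is within Kolmogorov distance $\delta_n$ of a law with mean $0$, variance $1$ and fourth moment at most $K$. Therefore
\begin{equation}\label{limits}
(T_n-m_n)\text{ is tight, and each of its weak limit points has mean $0$ and variance $1$.}
\end{equation}

\medskip\noindent\emph{Step 2: there are no large summands.}
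By (\ref{vhat}) and (\ref{step1}), with probability tending to one,
\begin{equation}\label{bounded}
\hk\le\|\hA\|_2^2\le4/\theta.
\end{equation}
Lemma \ref{decomp} with $t^4=4/\theta$ gives a decomposition $X_i=c_n+\xi_i'+J_i$, and
\begin{equation}\label{trunc4}
n\E\min\{\|X-c_n\|^4,1\}\le n\E\|\xi'\|^4+n\P(J\ne0)=O(1).
\end{equation}
Both $p(\mathbf X)$ and $p(\boldsymbol\xi')$ are $O_\P(1)$, so $M=O_\P(1)$ by (\ref{NM}). Together with (\ref{est}) this yields
$$n\|\overline X_n-c_n\|^2\le2n\|\overline{\xi'}\|^2+2N^2M^2/n\pto0.$$
The i.i.d.\ variables $\eta_i:=\|X_i-c_n\|^2$ therefore satisfy
$$\sum_i\eta_i-m_n=\tr\hA-m_n+n\|\overline X_n-c_n\|^2\pto0.$$
Let $(\eta_i')$ be an independent copy of $(\eta_i)$. By L\'evy's inequality for independent symmetric variables \cite[Proposition 2.3]{LT}, for every $\epsilon>0$,
$$\P\Big(\max_i|\eta_i-\eta_i'|>\epsilon\Big)\le2\,\P\Big(\Big|\sum_i(\eta_i-\eta_i')\Big|>\epsilon\Big)\to0.$$
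It follows that $n\P(\eta_1>2\epsilon)\P(\eta_1'\le\epsilon)\le n\P(|\eta_1-\eta_1'|>\epsilon)\to0$. By (\ref{trunc4}), $\P(\eta_1'\le\epsilon)\to1$. As $\epsilon$ is arbitrary, there are positive $\epsilon_n\to0$ with $n\P(\|X-c_n\|>\epsilon_n)\to0$.

Now define
$$\mu_n:=c_n+\E[X-c_n;\|X-c_n\|\le\epsilon_n],\qquad\xi_i:=(X_i-c_n)1_{\{\|X_i-c_n\|\le\epsilon_n\}}-(\mu_n-c_n).$$
In the rest of the proof, $S,A,B,\kappa$ and $h_{ij}$ refer to these $\xi_i$. By construction and (\ref{trunc4}),
\begin{equation}\label{reduced}
\E\xi=0,\qquad\|\xi\|\le2\epsilon_n,\qquad\kappa=O(1),\qquad n\P(X\ne\mu_n+\xi)\to0.
\end{equation}

\medskip\noindent\emph{Step 3: the bootstrap variance contains the diagonal.}
With probability tending to one, $W_i=\xi_i-\overline\xi$ for all $i$. Also $n\|\overline\xi\|^2\pto0$ by (\ref{est}). Hence (\ref{alg}), Minkowski's inequality, (\ref{step1}) and (\ref{bounded}) give
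\begin{equation}\label{transfer}
\tr B-m_n\pto0,\qquad\|B\|_2^2-\|\hA\|_2^2\pto0,\qquad\sum_i\|\xi_i\|^4-\hk\pto0.
\end{equation}
By (\ref{D}) and (\ref{reduced}), $\tr B-\tr A$ is bounded in $L^4$. The first relation in (\ref{transfer}) then shows that the numbers $\tr A-m_n$ are bounded. So $\tr B-m_n$ is bounded in $L^4$ and tends to zero in $L^2$. This means that
\begin{equation}\label{diag}
\tr A-m_n\to0\qquad\text{and}\qquad n\Var\|\xi\|^2\to0.
\end{equation}

Put $H:=\sum_{i\ne j}h_{ij}^2$, so that $\|B\|_2^2=H+\sum_i\|\xi_i\|^4$. From (\ref{vhat}), (\ref{step1}) and (\ref{transfer}) we obtain
\begin{equation}\label{upperrandom}
2H+\theta\sum_i\|\xi_i\|^4\le1+o_\P(1).
\end{equation}
The sum $\sum_i\|\xi_i\|^4$ has mean $\kappa$ and variance at most $16\epsilon_n^4\kappa\to0$. Next, $\E H=(1-1/n)\|A\|_2^2$. Terms of $H$ with disjoint index pairs are independent, so (\ref{h}) and $\|\xi\|\le2\epsilon_n$ give
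$$\Var H\le C\big(n^2\E h_{12}^4+n\E\langle A\xi,\xi\rangle^2\big)\le C\big(\epsilon_n^4\|A\|_2^2+\epsilon_n^2\|A\|_2^3\big).$$
Thus $H=\|A\|_2^2+o_\P(1+\|A\|_2^2)$. Inserting this in (\ref{upperrandom}) shows first that $\|A\|_2$ is bounded, and then that
\begin{equation}\label{upper}
\limsup_{n\to\infty}\big(2\|A\|_2^2+\theta\kappa\big)\le1.
\end{equation}

\medskip\noindent\emph{Step 4: the true variance does not contain the diagonal.}
By (\ref{var}) and (\ref{diag}),
\begin{equation}\label{truevar}
\Var\|S\|^2=2\|A\|_2^2+o(1).
\end{equation}
Put $a_n:=n\mu_n$ and
$$L_n:=\|a_n+S\|^2-\tr A=\|a_n\|^2+2\langle a_n,S\rangle+(\|S\|^2-\tr A).$$
By (\ref{reduced}) and (\ref{diag}), $T_n-m_n-L_n\pto0$. So (\ref{limits}) holds for $L_n$ as well.

Since $\E\langle a_n,S\rangle^2\le\|A\|_2\|a_n\|^2$, we have $L_n=\|a_n\|^2+O_\P(1+\|a_n\|)$. Tightness forces $\|a_n\|$ to be bounded. Hence $L_n$ is bounded in $L^2$ and uniformly integrable. All its limit points have mean zero, so $\|a_n\|^2=\E L_n\to0$. Now (\ref{truevar}) gives $\E L_n^2=2\|A\|_2^2+o(1)$. All limit points have second moment one, so Fatou's lemma yields
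$$\liminf_{n\to\infty}2\|A\|_2^2\ge1.$$
Since $\theta>0$, comparison with (\ref{upper}) shows that $\kappa\to0$ and $\|A\|_2^2\to1/2$. Finally,
$$n\E\min\{\|X-\xi\|,1\}\le\|a_n\|+n\P(X\ne\mu_n+\xi)\to0,$$
and Lemma \ref{verify} gives (C).
\end{proof}

The requirement $\Var(e_1^2)>0$ in (\ref{mult}) excludes only random signs. For them the diagonal does not contribute to $\hv$, and we make no claim of necessity.

\begin{corollary}[\textbf{Exact dimension threshold}]\label{dimension}
Let $\E X=0$ and $\Gamma_n=\Cov[X]\ne0$, and suppose that $\E\|X\|^4\le K_0(\E\|X\|^2)^2$ with $K_0$ independent of $n$. Then the bootstrap works if and only if
$$(\tr\Gamma_n)^2/\tr\Gamma_n^2=o(n).$$
In particular, for every centred array in $\R^{d_n}$ with identity covariance and uniformly bounded fourth moments of the coordinates, it works if and only if $d_n=o(n)$.
\end{corollary}

\begin{proof}
Sufficiency is Corollary \ref{fourth}. Conversely, the Paley--Zygmund inequality gives $\P(\|X\|^2\ge\tr\Gamma_n/2)\ge1/(4K_0)$. So (\ref{nontrivial}) holds, and Theorem \ref{main} yields (C). The same inequality and (C1) imply $n(\tr\Gamma_n)^2=o(b_n^4)$. Since
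$$\|\E[Y\otimes Y]\|_2^2=\E\langle Y_1,Y_2\rangle^2\le b_n^{-4}\tr\Gamma_n^2,$$
(C2) implies $b_n^4=O(n^2\tr\Gamma_n^2)$. The two relations together give the assertion.
\end{proof}

In the model of \cite{Ferger} the ratio $(\tr\Gamma_n)^2/\tr\Gamma_n^2$ is bounded, which explains why no restriction on $d_n$ appears there. For heavy tails the threshold changes.

\begin{corollary}[\textbf{Heavy tails}]\label{student}
Let $X_{n1}$ have the standard multivariate $t$-distribution on $\R^{d_n}$ with a fixed number $\nu>0$ of degrees of freedom. For $\nu<2$ the bootstrap never works. For $\nu\ge2$ it works if and only if
$$d_n=\begin{cases}o(\log^2n),&\nu=2,\\ o(n^{2-4/\nu}),&2<\nu<4,\\ o(n/\log n),&\nu=4,\\ o(n),&\nu>4.\end{cases}$$
\end{corollary}

\begin{proof}
Write $d=d_n$. We have $X=\sigma G$, where $G\sim N(0,I_d)$ is independent of $\sigma>0$ and $\P(\sigma>x)\asymp\min\{1,x^{-\nu}\}$. Put $r:=\|X\|/\sqrt d$. Every positive moment of $\|G\|/\sqrt d$ is bounded in $d$, and $\inf_d\P(\|G\|\ge\sqrt d/2)>0$. Hence $\P(r>x)\asymp x^{-\nu}$ uniformly in $x\ge1$ and $d$.

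Condition (C3) holds by symmetry. Put $b_n=u_n\sqrt d$. By spherical symmetry, (C1) and (C2) read
$$n\E\min\{r^4/u_n^4,1\}\to0\qquad\text{and}\qquad\sqrt d=O\big(nu_n^{-2}\E[r^2;r\le u_n]\big).$$
The first relation forces $u_n\to\infty$. Its expectation has order $u_n^{-\nu}$, $u_n^{-4}\log u_n$ or $u_n^{-4}$ according as $\nu<4$, $\nu=4$ or $\nu>4$. So it holds exactly when $u_n$ is of larger order than $n^{1/\nu}$, $(n\log n)^{1/4}$ or $n^{1/4}$, respectively.

For $\nu>2$ the second relation is $d=O(n^2/u_n^4)$, which gives the last three cases. For $\nu=2$ write $u_n^2=nw_n$. The second relation becomes $\sqrt d=O(\log(nw_n)/w_n)$, and this holds for some $w_n\to\infty$ exactly when $\sqrt d=o(\log n)$. For $\nu<2$ it would give $\sqrt d=O(nu_n^{-\nu})=o(1)$, which is impossible.
\end{proof}

Let $c_{n,\alpha}^*$ be the $(1-\alpha)$-quantile of $V_n^*$ under $\P^*$. The bootstrap test rejects if $V_n>c_{n,\alpha}^*$.

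\begin{proposition}\label{level}
Under {\rm(C)}, $\P(V_n>c_{n,\alpha}^*)\to\alpha$ for every $\alpha\in(0,1)$.
\end{proposition}

\begin{proof}
Take $b_n=1$ and $A_n$ as in Proposition \ref{suff}. By (\ref{anti}), $F_{A_n}$ is continuous for large $n$. Therefore $F_{A_n}(T_n)$ converges in distribution to the uniform law on $(0,1)$, and
$$|F_{A_n}(nc_{n,\alpha}^*)-(1-\alpha)|\le\|\hF-F_{A_n}\|_\infty\pto0.$$
The rejection event contains $\{F_{A_n}(T_n)>F_{A_n}(nc_{n,\alpha}^*)\}$ and is contained in the corresponding event with $\ge$. Both probabilities tend to $\alpha$.
\end{proof}

\section{The bootstrap when the data come from one sequence}
Almost sure statements depend on how the rows are coupled. We use the coupling of \cite{Ferger}, but we do not require the underlying sequences to lie in $l^2$.

Let $Z_1,Z_2,\dots$ be i.i.d.\ random variables in $\R^{\mathbb N}$ with centred, square integrable coordinates. Let $\pi_d$ replace all coordinates after the first $d$ by zero. Put $X_{ni}:=\pi_{d_n}Z_i$ and $\Gamma(d):=\Cov[\pi_dZ_1]$, and assume that $\Gamma(d_n)\ne0$ for large $n$. For large $k$ define
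$$I_k:=\{n:2^{k-1}<n\le2^k\},\quad D_k:=\max_{n\in I_k}d_n,\quad\gamma_k:=\min_{n\in I_k}\|\Gamma(d_n)\|_2,\quad\eta_k:=\frac{\|\pi_{D_k}Z_1\|^2}{2^k\gamma_k}.$$

\begin{theorem}\label{as}
Suppose that $\beta_k:=2^k\E\min\{\eta_k^2,1\}$ is summable and that $r_k:=2^k\E[\eta_k;\eta_k>1]\to0$. Then almost surely
$$\sup_{x\in\R}|\P^*(V_n^*\le x)-F_{\Gamma(d_n)}(x)|\to0\qquad\text{and}\qquad\Delta_n^*\to0.$$
The same holds for $V_n^\circ$ and $\Delta_n^\circ$.
\end{theorem}

\begin{proof}
For $i\le2^k$ put $U_{ki}:=(2^k\gamma_k)^{-1/2}\pi_{D_k}Z_i$ and $Y_{ki}:=U_{ki}1_{\{\|U_{ki}\|\le1\}}$. Rescale row $n\in I_k$ so that it consists of the $\pi_{d_n}U_{ki}$, $i\le n$. Its sum has covariance $A_n:=n\Gamma(d_n)/(2^k\gamma_k)$, and $\|A_n\|_2\ge1/2$.

Since $\sum_k\beta_k<\infty$, almost surely $\sum_{i\le2^k}\|Y_{ki}\|^4\to0$, and by the Borel--Cantelli lemma $U_{ki}=Y_{ki}$ for all $i\le2^k$ once $k$ is large. Let
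$$M_{kn}:=\sum_{i\le n}\big(Y_{ki}\otimes Y_{ki}-\E[Y_{ki}\otimes Y_{ki}]\big),\qquad\overline Y_{kn}:=\frac1n\sum_{i\le n}Y_{ki}.$$
We have $2^k\|\E Y_{k1}\|\le r_k$ and $\E\|Y_{k1}\|^2\le(2^{-k}\beta_k)^{1/2}$. So Doob's $L^2$-inequality gives
\begin{equation}\label{doob}
\E\max_{n\in I_k}\|M_{kn}\|_2^2\le4\beta_k,\qquad\E\max_{n\in I_k}n\|\overline Y_{kn}\|^2\le C\big((2^{-k}\beta_k)^{1/2}+2^{-k}r_k^2\big).
\end{equation}
We claim that also
\begin{equation}\label{tracemax}
\E\max_{n\in I_k}\max_{d\le D_k}|\tr(\pi_dM_{kn}\pi_d)|^2\le64\beta_k.
\end{equation}
By Doob's inequality in $n$ and symmetrization with independent signs $\varepsilon_i$, the left side is at most
$$16\,\E\max_{d\le D_k}\Big|\sum_{i\le2^k}\varepsilon_i\|\pi_dY_{ki}\|^2\Big|^2.$$
Given the $Y_{ki}$ and the signs, choose independent indices $\ell_i\in\{1,\dots,D_k\}$ such that $\ell_i\le d$ has probability $\|\pi_dY_{ki}\|^2/\|Y_{ki}\|^2$, with $\ell_i:=1$ if $Y_{ki}=0$. By Jensen's inequality, replacing $\|\pi_dY_{ki}\|^2$ by $\|Y_{ki}\|^21_{\{\ell_i\le d\}}$ can only increase the last expectation. Now condition on the $Y_{ki}$ and the $\ell_i$, and order the summands by $\ell_i$. The sums become partial sums of independent centred variables. Doob's inequality bounds the expectation by $4\sum_i\E\|Y_{ki}\|^4\le4\beta_k$, which proves (\ref{tracemax}).

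The bounds in (\ref{doob}) and (\ref{tracemax}) are summable, so the three maxima tend to zero almost surely. For large $k$ and $n\in I_k$ we have, with $\pi=\pi_{d_n}$,
$$\hA-A_n=\pi M_{kn}\pi-n\,\pi\overline Y_{kn}\otimes\pi\overline Y_{kn}-n\E[\pi U_{k1}\otimes\pi U_{k1};\|U_{k1}\|>1].$$
The two subtracted operators are positive, with traces at most $n\|\overline Y_{kn}\|^2$ and $r_k$. Hence $\|\hA-A_n\|_2+|\tr\hA-\tr A_n|\to0$ almost surely. By (\ref{alg}) also $\hk\to0$, and so $R_n\to0$. Proposition \ref{path}(ii) gives $\|\hF-F_{A_n}\|_\infty\to0$ almost surely, which is the first assertion.

The rescaled array is centred and satisfies $n\E\min\{\|X\|^4,1\}\le\beta_k$ and $n\E[\|X\|^2;\|X\|>1]\le r_k$. Thus (C) holds with $b_n=1$, and $\|\hF-F_n\|_\infty\pto0$ by Proposition \ref{suff}. The nonrandom sequence $\|F_n-F_{A_n}\|_\infty$ therefore tends to zero, and the second assertion follows.
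\end{proof}

\begin{corollary}[\textbf{Almost sure consistency}]
The conclusions of Theorem \ref{as} hold in each of the following cases.
\begin{itemize}
\item[(i)] $0<\E\|Z_1\|^2<\infty$ and $d_n\to\infty$. In this case $F_{\Gamma(d_n)}$ may be replaced by $F_\Gamma$, where $\Gamma=\Cov[Z_1]$.
\item[(ii)] The coordinates of $Z_1$ have uniformly bounded fourth moments and variances bounded away from zero, and $d_n$ is nondecreasing with $d_{2n}=O(d_n)$ and $\sum_nd_n/n^2<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Here $\|\Gamma(d_n)-\Gamma\|_2\to0$ and $\tr\Gamma(d_n)\to\tr\Gamma$, so $\|F_{\Gamma(d_n)}-F_\Gamma\|_\infty\to0$ by (\ref{comp}). For large $k$ we have $\eta_k\le2^{-k}\zeta$ with the integrable variable $\zeta:=2\|Z_1\|^2/\|\Gamma\|_2$. The assumptions of Theorem \ref{as} follow from $\sum_k2^k\min\{4^{-k}\zeta^2,1\}\le4\zeta$ and $r_k\le\E[\zeta;\zeta>2^k]$.

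(ii) The diagonal entries of $\Gamma(d_n)$ and the doubling condition give $D_k=O(\gamma_k^2)$. Moreover $\E\|\pi_{D_k}Z_1\|^4=O(D_k^2)$. So $\beta_k$ and $r_k$ are both at most $2^k\E\eta_k^2=O(2^{-k}D_k)$, which is summable because $d_n$ is nondecreasing and $\sum_nd_n/n^2<\infty$.
\end{proof}

Part (i) is the high-dimensional bootstrap theorem of \cite{Ferger}. Part (ii) allows arbitrary dependence between the coordinates, and dimensions of order $n/\log^{1+\delta}n$ for any $\delta>0$. By Corollary \ref{dimension}, this order cannot be raised to $n$.

\end{document}
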